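# The Exact Limit of Stepsize Acceleration for Linearized ADMM on Ill-Conditioned Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much can be gained by varying the stepsize in the linearized alternating direction method of multipliers (ADMM) for $\min\{\phi(Bu)+\frac12\|Au-f\|^2\}$, when the penalty and the multiplier stepsize are held constant. Let $A$ be injective and let $\kappa$ be the condition number of $A^{\mathsf T}A$. Constant stepsizes need order $\kappa$ iterations per digit of accuracy. We construct a periodic schedule which, with a damped multiplier update, needs $O(\kappa^{3/4+\varepsilon})$. This bound assumes a dual growth condition, which holds for every convex $\phi$ when $B=I$, and for every $B$ when $\phi$ has a Lipschitz gradient. We also prove that $3/4$ is the best exponent on this class. There is a problem on which every stepsize sequence, however it is chosen, needs $c\kappa^{3/4}/\log^{9/4}(\kappa\Gamma)$ iterations to divide the primal–dual error by four, unless the error first grows by more than a prescribed factor $\Gamma\le\exp(\kappa^{1/100})$.

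**Keywords** Convex optimization · Linearized ADMM · Barzilai–Borwein stepsize · Stepsize acceleration · Lower complexity bound

**Mathematics Subject Classification** 90C25 · 65K05 · 65J22 · 90C60

## 1 Introduction

Many image reconstruction models have the form

$$\min_{u\in\mathbb R^N}\ \phi(Bu)+\tfrac12\|Au-f\|^2, \tag{1.1}$$

where $\phi$ is a finite convex function and $A$ is large, dense and ill-conditioned. Complex problems are included by separating real and imaginary parts. After the splitting $w=Bu$, each iteration of ADMM [7] requires a linear solve with $A^{\mathsf T}A+\rho B^{\mathsf T}B$. Replacing $A^{\mathsf T}A$ in this matrix by $\delta_kI$, and entering the loop at the $w$-update, gives

$$\begin{aligned}
w^k&=\operatorname*{argmin}_w\Big\{\phi(w)+\frac\rho2\|Bu^k-w+\rho^{-1}b^k\|^2\Big\},\\
b^{k+1}&=b^k+\gamma\rho(Bu^k-w^k),\\
u^{k+1}&=u^k-\sigma_k(\delta_kI+\rho B^{\mathsf T}B)^{-1}\Big[A^{\mathsf T}(Au^k-f)+B^{\mathsf T}\big(b^{k+1}+\rho(Bu^k-w^k)\big)\Big].
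\end{aligned}\tag{1.2}$$

The penalty $\rho>0$ and the multiplier stepsize $\gamma\in(0,1]$ are constant, while $\delta_k>0$ and $\sigma_k\in(0,1]$ may vary. An iteration uses one product with $A$ and one with $A^{\mathsf T}$.

With $\gamma=\sigma_k=1$ and constant $\delta_k$, (1.2) is Bregman operator splitting [22]. Chen et al. [5] proposed choosing $\delta_k$ by a safeguarded Barzilai–Borwein (BB) formula [3]. The ADAN method of Hager, Ngo, Yashtini and Zhang [9] adds the partial step $\sigma_k$. The motivation was the speed of BB steps on ill-conditioned quadratics [18], and the experiments in [9] show a large gain in parallel MRI. The theory gives global convergence [5, 9] and an $O(1/k)$ rate [10]; see [12] for a recent adaptive method. These results do not say whether variable steps can reduce the cost of ill-conditioning, or by how much. We answer both questions.

We scale the problem so that

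$$\kappa^{-1}I\preceq A^{\mathsf T}A\preceq I,\qquad \|B\|\le1. \tag{1.3}$$

Let $u^*$ be the solution and let $\mathcal B=\{b\in\partial\phi(Bu^*):A^{\mathsf T}(Au^*-f)+B^{\mathsf T}b=0\}$ be the set of multipliers. The *error* of a pair $(u,b)$ is $\|u-u^*\|+\operatorname{dist}(b,\mathcal B)$, and $e_k$ is the error of $(u^k,b^k)$. Put $\psi(y)=\phi^*(y)+\phi(Bu^*)-\langle y,Bu^*\rangle\ge0$. Our growth condition, with constant $\chi\ge1$, is

$$\operatorname{dist}(y,\mathcal B)^2\le\chi\big(\|B^{\mathsf T}(y-b^*)\|^2+2\psi(y)\big)\quad\text{for all }y,\tag{1.4}$$

where $b^*\in\mathcal B$. It holds if $BB^{\mathsf T}\succeq\chi^{-1}I$, as for the lasso. It also holds if $\nabla\phi$ is $\chi$-Lipschitz, as for Huber total variation. By Hoffman's bound, it holds with some data-dependent $\chi$ whenever $\phi$ is a polyhedral norm.

For fixed $\chi$, we show that the optimal power of $\kappa$ for (1.2) is $3/4$.

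- Theorem 3.1 gives linear convergence with $O(\chi\kappa^{3/4+\varepsilon})$ iterations per digit. It uses a predetermined schedule and a small constant $\gamma$.
- Theorem 4.1 gives a matching lower bound, up to logarithms, for all $\rho$ and $\gamma$, provided the error does not first become enormous. The hard problem is fixed before the steps are chosen. Hence the bound covers BB rules, line searches, and rules that know the entire problem.

For comparison, constant steps need order $\kappa$ already when $\phi=0$ and $B=I$. Momentum gives order $\kappa^{1/2}$ when $B=I$ or $\phi$ is smooth [15]. Thus variable steps give a polynomial gain in (1.2), but they cannot replace momentum.

Acceleration by stepsizes alone goes back to Young's Chebyshev steps for quadratics [21], whose stable ordering is studied in [1, 14]. Beyond quadratics, the silver schedule of Altschuler and Parrilo [2] gives the exponent $0.786\ldots$ for gradient descent, and also for the proximal gradient method [4]. The silver rate is optimal for predetermined steps in gradient descent on smooth convex functions [13, 20]. Our schedule borrows the recursive form of these constructions. It reaches a smaller exponent by using the quadratic fidelity term.

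The exponent $3/4$ is also suggested by a nested method. For $B=I$, exact ADMM takes order $\kappa^{1/2}$ iterations [6, 8], and each linear solve takes about $\kappa^{1/4}$ Chebyshev steps. In that method $w$ and $b$ are frozen during the solve. In (1.2) they react nonlinearly to every long step, and this feedback must be controlled. To do so we use a small multiplier step and include the augmented Lagrangian in the potential, as Hong and Luo [11] do for another purpose.

Section 2 defines the schedule, Section 3 proves the upper bound, and Section 4 proves the lower bound.

### 1.1 Notation

Norms are Euclidean, $\|x\|_M^2=\langle x,Mx\rangle$, and $\phi^*$ is the convex conjugate. The Chebyshev polynomial of degree $n$ is $\mathcal T_n$. The *polynomial of* a finite sequence of steps $(t_j)$ is $\prod_j(1-t_j\lambda)$. We write $a\lesssim b$ for $a\le Cb$, and $a=O(b)$ for $|a|\le Cb$. In Sections 2 and 3, $C$ depends only on the integer $s$ introduced below. In Section 4 it is absolute.

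## 2 Proposed Algorithm

Fix an odd integer $s\ge7$ and define

$$a_i=\frac1{\sin^2(i\pi/s)}\quad(1\le i<s),\qquad R=\sum_{i=1}^{s-1}a_i=\frac{s^2-1}3,\qquad \tau_l=R^l.$$

Starting from the single step $\mathcal S_0=(1)$, form the sequences

$$\mathcal S_{l+1}=(\mathcal S_l,\mathcal S_l,\ a_1\tau_l,\ \mathcal S_l,\mathcal S_l,\ a_2\tau_l,\ \dots,\ a_{s-1}\tau_l,\ \mathcal S_l,\mathcal S_l).\tag{2.1}$$

The *pieces* of $\mathcal S_{l+1}$ are its $2s$ copies of $\mathcal S_l$ and its $s-1$ *long steps* $a_i\tau_l$. Since $a_i=a_{s-i}$, each $\mathcal S_l$ is a palindrome. No entry of $\mathcal S_l$ exceeds $\tau_l$.

The length $n_l$ and the sum $T_l$ of $\mathcal S_l$ satisfy $n_{l+1}=2sn_l+s-1$ and $T_{l+1}=2sT_l+\tau_{l+1}$. Since $2s<R<s^2$,

$$(2s)^l\le n_l\le2(2s)^l,\qquad \tau_l\le T_l\lesssim\tau_l,\qquad \tau_l\le n_l^2.\tag{2.2}$$

**Algorithm 1: Linearized ADMM with Recursive Steps**

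**Parameters:** an odd $s\ge7$ and $\theta\in(0,1)$.

**Step 1** Let $\ell\ge0$ be the least integer with $\tau_\ell\ge\sqrt\kappa$. Put $\tau=\tau_\ell$, $n=n_\ell$, $T=T_\ell$ and $K=\ell+1$. Let $t_0,t_1,\dots$ be the periodic repetition of $\mathcal S_\ell$.

**Step 2** From any $(u^0,b^0)$, run (1.2) with

$$\rho=\frac{\theta^2}{K^2\tau},\qquad\gamma=\frac\theta n,\qquad\delta_k=\frac1\tau,\qquad\sigma_k=\frac{t_k}\tau.$$

If $B^{\mathsf T}B=I$, the same iterates result from $\sigma_k=1$ and $\delta_k=(1+\rho\tau)/t_k-\rho>0$.

## 3 Convergence Analysis

**Theorem 3.1** *For each $\varepsilon>0$ there are $s$, $\theta$ and $C$, depending only on $\varepsilon$, with the following property. If (1.3) holds, then the iterates $u^k$ of Algorithm 1 converge to $u^*$. If (1.4) also holds, then*

$$e_k\le C\kappa\exp\Big(-\frac{k}{C\chi\kappa^{3/4+\varepsilon}}\Big)e_0\qquad\text{for all }k.$$

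The proof needs two lemmas about the schedule.

**Lemma 3.2** *For $\lambda\in[0,1]$, the following hold.*

*(a) The polynomial $p_l$ of $\mathcal S_l$ satisfies $0\le p_l(\lambda)\le(1+\tau_l\lambda)^{-1}$.*

*(b) The polynomial of any initial or final segment of $\mathcal S_l$ is $O(1)$.*

*(c) The polynomial of any initial or final segment of $\mathcal S_{l+1}$ of length at least $n_l$ is $O((1+\tau_l\lambda)^{-1})$.*

*Proof* (a) The case $l=0$ is clear. We have $p_{l+1}(\lambda)=h(\tau_l\lambda)p_l(\lambda)^{2s}$, where $h$ is the Fejér polynomial

$$h(x)=\prod_{i=1}^{s-1}(1-a_ix)=\frac{\mathcal T_s(\sqrt x)^2}{s^2x}\ge0.$$

It suffices to show that $h(x)(1+x)^{-2s}\le(1+Rx)^{-1}$ for $x\ge0$. If $x\le1/a_1$, then $h(x)\le e^{-Rx}$. Otherwise $x\ge4/s^2$, so $s^2x\ge1+Rx$. The claim then follows from $\mathcal T_s(\sqrt x)^2\le\max\{1,(4x)^s\}\le(1+x)^{2s}$.

(b) By symmetry we consider only initial segments. An initial segment of $\mathcal S_{l+1}$ consists of fewer than $s$ groups $(\mathcal S_l,\mathcal S_l,a_i\tau_l)$, possibly one more copy of $\mathcal S_l$, and an initial segment of $\mathcal S_l$. By (a), passing from level $l$ to level $l+1$ multiplies the bound at $\lambda$ by at most

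$$\max\{1,(1+Rx)/(1+x)^2\}^s,\qquad x=\tau_l\lambda.$$

This factor is at most $e^{sRx}$, and it equals $1$ when $x\ge R$. The product over all levels is therefore at most $e^{2sR^2}$.

(c) Such a segment contains more complete copies of $\mathcal S_l$ than long steps. Pair each long step with a copy and use $|1-a_i\tau_l\lambda|\,p_l(\lambda)\le R$. Apply (a) to the unpaired copies and (b) to the incomplete copy, if there is one. ∎

Let $Q=A^{\mathsf T}A$, where $0\prec Q\preceq I$. Let $\pi_j$ be the polynomial of the first $j$ steps of $\mathcal S_\ell$, and put

$$q_j(\lambda)=\frac{1-\pi_j(\lambda)}\lambda=\sum_{i<j}t_i\pi_i(\lambda),\qquad M=q_n(Q)^{-1}.$$

Lemma 3.2 gives $|q_j|\lesssim\tau/(1+\tau\lambda)\le q_n\le1/\lambda$. Hence

$$Q\preceq M\preceq Q+\tau^{-1}I\preceq CM,\qquad \|q_j(Q)g\|_M\lesssim\|g\|_{M^{-1}}\quad\text{for all }g.\tag{3.1}$$

For a sequence $(\xi_j)$ we use two averages over a period:

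$$\bar\xi=\frac1n\sum_{j<n}\xi_j,\qquad\hat\xi=\frac1T\sum_{j<n}t_j\xi_j.$$

**Lemma 3.3** *Let $z_0=0$ and $z_{j+1}=(I-t_jQ)z_j-t_j\xi_j$, where $\|\xi_j\|\le1$. Then*

$$\max_{j\le n}\|z_j\|\lesssim K\tau,\qquad\|z_n\|_M+\|\bar z\|_M\lesssim K\sqrt\tau,\tag{3.2}$$

$$|\langle x,Mz_n+\hat\xi\rangle|\lesssim K\sqrt\tau\,\|Ax\|\quad\text{for all }x.\tag{3.3}$$

*Proof* Consider the recursion along $\mathcal S_l$ for each $l\le\ell$. By Lemma 3.2(b), $\|z_{n_l}\|\lesssim T_l\lesssim\tau_l$. Let $F_l$, $H_l$ and $N_l$ be the suprema, over all admissible inputs, of

$$\|Qz_{n_l}\|,\qquad\max_{j\le n_l}\|z_j\|,\qquad\sum_{j\le n_l}\|Az_j\|.$$

In $\mathcal S_{l+1}$, the inputs during any one piece produce a vector of norm $O(\tau_l)$ at the end of that piece. Unless the piece is the last one, this vector is then multiplied by a polynomial covered by Lemma 3.2(c). Thus $F_{l+1}\le F_l+C$, and $F_l\lesssim l+1$.

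Now follow the pieces of $\mathcal S_{l+1}$ in order. A copy of $\mathcal S_l$ takes $z$ to a vector $z'$ with

$$\|z'\|\le\|z\|+C\tau_l,\qquad\|Qz'\|\le\|z\|/\tau_l+F_l.$$

A subsequent long step moves $z'$ by at most $R\tau_l(\|Qz'\|+1)$. There are fewer than $3s$ pieces, so every copy of $\mathcal S_l$ starts from a vector of norm $O((l+1)\tau_l)$. Each time index lies in some copy, endpoints included. By linearity,

$$H_{l+1}\le H_l+C(l+1)\tau_l,\qquad N_{l+1}\le2s\big(N_l+C(l+1)\tau_l\Pi_l\big),$$

where $\Pi_l=\sum_{j\le n_l}\max_{\lambda\in[0,1]}\sqrt\lambda\,|\pi_j(\lambda)|$.

Lemma 3.2(c) gives $\Pi_{l+1}\le\Pi_l+Cn_{l+1}/\sqrt{\tau_l}$, so $\Pi_l\lesssim(2s)^l/\sqrt{\tau_l}$. It follows that $H_l\lesssim(l+1)\tau_l$ and $N_l\lesssim(l+1)(2s)^l\sqrt{\tau_l}$. Together with $\|Az_n\|^2\le\|z_n\|\|Qz_n\|$ and (3.1), this proves (3.2).

For (3.3), we bound $Q^{-1/2}(Mz_n+\hat\xi)$ on two spectral subspaces of $Q$. Where $\lambda>1/(2T)$, its norm is $O(\|z_n\|_M+\sqrt T)$. Where $\lambda\le1/(2T)$, write $Mz_n=-\sum_jc_j(Q)\xi_j$ with

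$$c_j(\lambda)=\frac{t_j}{q_n(\lambda)}\prod_{j<i<n}(1-t_i\lambda).$$

Both the product and $q_n/T$ lie in $[1-T\lambda,1]$. Hence $|c_j(\lambda)-t_j/T|\le2t_j\lambda$, and the norm on this subspace is $O(\sqrt T)$. ∎

*Proof of Theorem 3.1* Consider one period, with its iterations numbered from $0$. Let $b^*$ be the point of $\mathcal B$ nearest to the multiplier at the start of the period. Translate $(u^*,Bu^*,b^*)$ to the origin and subtract from $\phi$ its supporting affine function. Then $\phi\ge0=\phi(0)$ and $\psi=\phi^*$.

Put $D=(I+\rho\tau B^{\mathsf T}B)^{-1/2}$ and $x=D^{-1}u$, and rename $AD$ and $BD$ as $A$ and $B$. Since $I/2\preceq D^2\preceq I$, this at most doubles $\kappa$ and $\chi$. With $r_j=\rho(Bx_j-w_j)$ and $y_j=b_j+r_j\in\partial\phi(w_j)$, the iteration becomes

$$b_{j+1}=b_j+\gamma r_j,\qquad x_{j+1}=x_j-t_j\big(Qx_j+B^{\mathsf T}(y_j+\gamma r_j)\big).\tag{3.4}$$

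Both $y_j$ and $\rho w_j$ are nonexpansive functions of $b_j+\rho Bx_j$ that vanish at the origin. Define

$$g=Qx_0+B^{\mathsf T}y_0,\quad U=\|Ax_0\|,\quad V=\|g\|_{M^{-1}},\quad W=\|r_0\|/\sqrt\rho,\quad Z=\theta(V+W).$$

The proof has three parts. We bound the motion within a period, construct a decreasing potential, and derive the rate. Constants are independent of $\theta$ until it is fixed at the end of Part 2.

**Part 1** Let

$$\Delta=\theta\|r_0\|+\max_{j\le n}\big(\|b_j-b_0\|+\rho\|x_j-x_0\|\big).$$

Nonexpansiveness gives

$$\|y_j-y_0\|\le\Delta,\qquad\rho\|w_j-w_0\|\le\Delta,\qquad\|r_j-r_0\|\le2\Delta.\tag{3.5}$$

By (3.4), $x_j-x_0=-q_j(Q)g+z_j$. Here $z_j$ solves the recursion of Lemma 3.3 with inputs $\xi_j=B^{\mathsf T}(y_j-y_0+\gamma r_j)$, whose norms are at most $4\Delta$. Also $\|b_j-b_0\|\le\theta(\|r_0\|+2\Delta)$. Therefore

$$\Delta\lesssim\theta\|r_0\|+\rho\sqrt\tau\,V+(\theta+K\rho\tau)\Delta.$$

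Since $K\sqrt{\rho\tau}=\theta$, the last term can be absorbed when $\theta$ is small. Using (3.1) and (3.2), we obtain

$$\frac{\Delta}{\sqrt\rho}+K\sqrt\tau\,\Delta+\|z_n\|_M\lesssim Z,\qquad\|x_n-x_0\|_M+\|\bar x-x_0\|_M\lesssim V+Z.\tag{3.6}$$

The identity $B^{\mathsf T}\hat y=g-Qx_0+B^{\mathsf T}(\hat y-y_0)$ also gives

$$\|B^{\mathsf T}\hat y\|_{M^{-1}}\lesssim U+V+Z.\tag{3.7}$$

**Part 2** Put

$$\mathcal D_j=\frac12\|x_j\|_M^2+\frac{\operatorname{dist}(b_j,\mathcal B)^2}{2\rho\theta}.$$

Since $M(x_n-x_0)=-g+Mz_n$, estimates (3.3) and (3.6) yield

$$\tfrac12\|x_n\|_M^2-\tfrac12\|x_0\|_M^2=-U^2-\langle Bx_0,\hat y+\gamma\hat r\rangle+O\big(UZ+(V+Z)^2\big).\tag{3.8}$$

We have $\gamma\sqrt{\kappa\rho}\le\theta$, because $\kappa\le\tau^2$ and $\tau\le n^2$. Hence $\gamma|\langle Bx_0,\hat r\rangle|\lesssim UZ$.

For the multiplier, $b_n-b_0=\theta\bar r$ and $\bar r=\rho(B\bar x-\bar w)$. By (3.5), both $\hat y-b_0$ and $\bar r$ are within $2\Delta$ of $r_0$. Thus

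$$\begin{aligned}\frac{\|b_n\|^2-\|b_0\|^2}{2\rho\theta}&=\langle\hat y,B\bar x-\bar w\rangle-\frac{\langle\hat y-b_0,\bar r\rangle}\rho+\frac{\theta\|\bar r\|^2}{2\rho}\\&=\langle\hat y,B\bar x-\bar w\rangle-W^2+O\big(\theta(V+W)^2\big).\end{aligned}\tag{3.9}$$

The product $\langle\hat y,\bar w\rangle$ mixes two different averages. Convexity makes the resulting loss quadratic in $\Delta$. Indeed, add the relations $\phi(w_i)\le\phi(w_j)+\langle y_i,w_i-w_j\rangle$ and $\psi(y_j)=\langle y_j,w_j\rangle-\phi(w_j)$ to get

$$\langle y_j,w_i\rangle\ge\phi(w_i)+\psi(y_j)-\langle y_i-y_j,w_i-w_j\rangle\ge\psi(y_j)-4\Delta^2/\rho.$$

Averaging gives $\langle\hat y,\bar w\rangle\ge\psi(\hat y)-CZ^2$.

Now add (3.8) and (3.9), and bound $\langle B^{\mathsf T}\hat y,\bar x-x_0\rangle$ by (3.6) and (3.7). Recall that $\operatorname{dist}(b_0,\mathcal B)=\|b_0\|$. After applying Young's inequality to the term in $UV$, we have

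$$\mathcal D_n-\mathcal D_0\le-\tfrac12U^2-W^2-\psi(\hat y)+C_1V^2+C\theta(U^2+V^2+W^2).\tag{3.10}$$

To offset $C_1V^2$, we use the augmented Lagrangian minimized over $w$:

$$\mathcal L_j=\tfrac12\|Ax_j\|^2+\frac{E(b_j+\rho Bx_j)-\frac12\|b_j\|^2}\rho,\qquad E(\zeta)=\min_w\big\{\rho\phi(w)+\tfrac12\|\zeta-\rho w\|^2\big\}.$$

In the original variables, $\mathcal L_j$ is the minimized augmented Lagrangian less the optimal value of (1.1). So it does not depend on the choice of $b^*$.

The gradient of $E$ is 1-Lipschitz and equals $y_0$ at $b_0+\rho Bx_0$. Using $Q\preceq M$,

$$\begin{aligned}\mathcal L_n-\mathcal L_0&\le\langle g,x_n-x_0\rangle+\tfrac12\|x_n-x_0\|_M^2+\frac{\theta\langle r_0,\bar r\rangle+\Delta^2/2}\rho\\&\le-\tfrac12V^2+C\theta(V^2+W^2).\end{aligned}\tag{3.11}$$

The second inequality holds because the first two terms sum to $\frac12(\|z_n\|_M^2-V^2)$. Moreover, $0\le E(\zeta)\le\frac12\|\zeta\|^2$, applied with the nearest multiplier as origin, gives $-\theta\mathcal D_j\le\mathcal L_j\lesssim\mathcal D_j$.

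Define $\mathcal E_j=\mathcal D_j+2(C_1+1)\mathcal L_j$, and fix $\theta$ sufficiently small in terms of $s$. Then

$$\tfrac12\mathcal D_j\le\mathcal E_j\lesssim\mathcal D_j,\qquad\mathcal E_n\le\mathcal E_0-\tfrac14(U^2+V^2+W^2)-\psi(\hat y).\tag{3.12}$$

**Part 3** The potential in (3.12) is the same function of the iterate in every period. Hence $U$, $V$ and $W$ tend to zero along the periods, and (3.6) shows that $u^k\to u^*$.

Now assume (1.4). By (3.1), $\|x_0\|_M^2\lesssim(1+\kappa/\tau)U^2\lesssim\tau U^2$. Apply (1.4) at $\hat y$, and use (3.5)–(3.7) with $M\preceq2I$, to get

$$\operatorname{dist}(b_0,\mathcal B)^2\lesssim\chi\big(U^2+V^2+W^2+\psi(\hat y)\big).$$

Since $1/\rho\lesssim K^2\tau$, (3.12) implies

$$\mathcal E_n\le\Big(1-\frac1{C\chi K^2\tau}\Big)\mathcal E_0.$$

The bound $\|y_0\|\le\|b_0\|+\rho\|x_0\|$ gives $V+W\lesssim\sqrt{\mathcal D_0}$. So, by (3.6), the error throughout a period is $O(\sqrt{\mathcal D_0/\rho})$. In the first period, $\mathcal D_0\lesssim e_0^2/\rho$. Consequently

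$$e_k\lesssim\rho^{-1}\exp\big(-k/(C\chi K^2\tau n)\big)e_0.$$

Finally, $\tau\lesssim\sqrt\kappa$, $K\lesssim1+\log\kappa$, $\rho^{-1}\lesssim\kappa$, and $n\le2\tau^{\log(2s)/\log R}$. The last exponent tends to $1/2$ as $s\to\infty$. Thus $K^2\tau n\lesssim\kappa^{3/4+\varepsilon}$ for large $s$. ∎

## 4 A Lower Bound for All Stepsize Rules

**Theorem 4.1** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $1\le\Gamma\le\exp(\kappa^{1/100})$. Then there are a problem (1.1), satisfying (1.3) and (1.4) with $\chi=1$, and a starting point, for which the following holds.*

*Run (1.2) with any $\rho>0$, any $\gamma\in(0,1]$, and any sequences $\delta_j>0$ and $\sigma_j\in(0,1]$. Suppose that $e_j\le\Gamma e_0$ for all $j\le k$, and that some convex combination of $(u^j,b^j)$, $j\le k$, has error at most $e_0/4$. Then*

$$k\ge\frac{c\,\kappa^{3/4}}{\log^{9/4}(\kappa\Gamma)}.$$

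The proof balances three requirements on the mean primal step $t$ and the effective dual step $d$. Primal progress requires $kt\gtrsim\kappa$, and dual progress requires $kd\gtrsim1$. The main point is that bounded iterates force $t^3d\lesssim1$, up to logarithms.

### 4.1 The Test Problem

Put $\nu=\kappa^{-3}$ and $\eta=(\kappa\Gamma)^{-20}$. Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

The problem has $f=0$ and is a direct sum of blocks indexed by triples $(\lambda,\zeta,a)$. The parameters $\lambda$ and $\zeta$ range over uniform grids with $\lceil\kappa^2\rceil$ subintervals on $[1/\kappa,1]$ and $[0,1/2]$, respectively. The parameter $a$ ranges over the multiples of $\nu$ in $[1/4,2]$. The number of blocks is $J\lesssim\kappa^7$.

In each block, $u=(x,v)\in\mathbb R^2$ and

$$A=\operatorname{diag}(\kappa^{-1/2},\lambda^{1/2}),\qquad Bu=\big(x,\ \sqrt\zeta\,v,\ \sqrt{1-\zeta}\,v,\ 0\big),$$

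$$\phi(w)=\frac{w_2^2+w_4^2}2+\eta\Big[\frac{w_1^2+(\eta w_3)^2}2+\nu^3\sin(\eta w_3)\,\omega\Big(\frac{w_1-a}\nu\Big)\Big].$$

As a function of $(w_1,\eta w_3)$, the bracket has Hessian $I+O(\nu)$. So, for large $\kappa$, $\phi$ is convex with a 1-Lipschitz gradient. Also $\nabla\phi(0)=0$, so $u^*=0$ and $\mathcal B=\{0\}$. Every block starts from $u^0=(1,0)$ and $b^0=(0,0,0,1)$, which gives $e_0=2\sqrt J$.

The variable $x$ acts as a clock. When it passes $a$, the last term of $\phi$ gives $v$ a small push. In this way a single problem tests the stability of every stretch of the stepsize sequence.

Since $B^{\mathsf T}B=I$, the step matrix is the scalar $t_j=\sigma_j/(\delta_j+\rho)\le1/\rho$. With $y^j=\nabla\phi(w^j)=b^j+\rho(Bu^j-w^j)$, iteration (1.2) reads

$$b^{j+1}=(1-\gamma)b^j+\gamma y^j,\qquad u^{j+1}=u^j-t_j\big(A^{\mathsf T}Au^j+B^{\mathsf T}((1+\gamma)y^j-\gamma b^j)\big).\tag{4.1}$$

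From now on we assume the hypotheses of the theorem, with $\kappa$ large. We may also assume $k\le\kappa^{3/4}$.

### 4.2 Consequences of Progress

Put $d=\gamma\rho/(1+\rho)$. In every block $b_4^j=(1-d)^j$. The assumed error reduction forces $(1-d)^k\le1/2$, so

$$\rho\ge d\ge\frac1{2k},\qquad t_j\le\frac1d\le2k.\tag{4.2}$$

For $j\le k$, nonexpansiveness of the $w$-update gives $\|w^j\|\le\|u^j\|+\|b^j\|/\rho\le\Gamma\kappa^5$. Hence $|y_1^j|$ and $|b_1^j|$ are at most $2\eta\Gamma\kappa^5$. Define $X_j=\prod_{i<j}(1-t_i/\kappa)$. It follows from (4.1), (4.2) and $w_1^j-x_j=(b_1^j-y_1^j)/\rho$ that, in every block,

$$|x_j-X_j|\le\nu/2,\qquad|w_1^j-X_j|\le\nu/2.\tag{4.3}$$

The error reduction therefore also forces $X_k\le1/2+\nu$, and so $\sum_{j<k}t_j\ge\kappa/4$.

Let $k_1\le k$ be the first index with $\sum_{j<k_1}t_j\ge\kappa/4$. By (4.2), this sum is at most $\kappa/2$. Thus

$$X_j\in[\tfrac12,1]\quad(j\le k_1),\qquad X_j-X_{j+1}\ge\frac{t_j}{2\kappa}\quad(j<k_1).\tag{4.4}$$

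Finally, $\kappa/4\le k/\rho$ gives $\rho\le1/2$.

### 4.3 Consequences of Boundedness

Put $\beta_j=\sqrt\zeta\,b_2^{j+1}$, $h=\rho/(1+\rho-\gamma\rho)\le\rho$, and $F_j=(1+\gamma)y_3^j-\gamma b_3^j$. Eliminating $y_2^j=(b_2^j+\rho\sqrt\zeta\,v_j)/(1+\rho)$ from (4.1) gives

$$\begin{aligned}v_{j+1}&=\big(1-t_j(\lambda+h\zeta)\big)v_j-t_j(1-h)\beta_j-t_j\sqrt{1-\zeta}\,F_j,\\\beta_{j+1}&=(1-d)\beta_j+d\zeta v_{j+1},\end{aligned}\tag{4.5}$$

with $v_0=\beta_0=0$.

Let $p_{i,j}(\lambda,\zeta)$ be the value of $v_j$ when (4.5) is run with $F=0$ from $(v_i,\beta_i)=(1,d\zeta)$. It is a polynomial of degree at most $j-i$ in each variable. The actual iterates satisfy

$$v_j=-\sqrt{1-\zeta}\,\sum_{i<j}t_i\,p_{i+1,j}(\lambda,\zeta)\,F_i.\tag{4.6}$$

**Lemma 4.2** *Let $\Lambda=60\log(\kappa\Gamma)$. Then $|p_{i,j}|\le e^\Lambda$ on $[1/\kappa,1]\times[0,1/2]$ whenever $0\le i\le j\le k_1$.*

*Proof* The case $j=0$ is trivial. Fix $j\ge1$ and a grid point $(\lambda,\zeta)$. Put $G_l=t_lp_{l+1,j}$ and $G=\max_{l<j}|G_l|$.

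Consider the sequence with $v_l=1$ for $l\ge i$, and with $\beta_l\in[0,\zeta]$ determined by the second line of (4.5) from $\beta_i=d\zeta$. It solves the first line when the forcing term is replaced by $t_l(\lambda+h\zeta+(1-h)\beta_l)$, which lies in $[0,2t_l]$. By superposition,

$$|p_{i,j}|\le1+2kG\qquad\text{for all }i\le j.\tag{4.7}$$

It remains to bound $G$, and we may assume $G\ge1$. Choose $i<j$ to maximize $(k+i)|G_i|$. Then

$$|G_i|\ge G/2,\qquad|G_l|\le\Big(1-\frac1{2k}\Big)|G_i|\quad(i<l<j).$$

By (4.7), every $|p_{l,j}|$ is at most $6k|G_i|$. In particular, $t_i\ge1/(6k)$.

Take a block with these $\lambda,\zeta$ and with $|a-X_i|\le\nu/2$. Put $\xi_l=\omega((w_1^l-a)/\nu)$. By (4.3), $\xi_i=1$, and $\xi_l\ne0$ implies $|X_l-X_i|\le3\nu$. By (4.4), it follows that $\xi_l=0$ for $i<l<j$. Also, the first index $l_0$ with $\xi_{l_0}\ne0$ satisfies $\sum_{l_0\le l<i}t_l\le6\kappa\nu$.

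Differentiating $\phi$ and using $|w_3^l|\le\Gamma\kappa^5$ gives $y_3^l=\eta^2\nu^3(\xi_l+O(\kappa^{-6}))$. Hence $F_l=\eta^2\nu^3(\tilde F_l+O(\kappa^{-6}))$, where

$$\tilde F_l=(1+\gamma)\xi_l-\gamma\tilde b_l,\qquad\tilde b_{l+1}=(1-\gamma)\tilde b_l+\gamma\xi_l,\qquad\tilde b_0=0.$$

All $\xi_l$ and $\tilde b_l$ lie in $[0,1]$. Thus $\tilde F_l=0$ for $l<l_0$, $|\tilde F_l|\le2$ for all $l$, $\tilde F_i\ge1$, and $\sum_{i<l<j}|\tilde F_l|\le\tilde b_{i+1}\le1$. Consequently

$$\Big|\sum_{l<j}G_lF_l\Big|\ge\eta^2\nu^3|G_i|\Big(\frac1{2k}-72k\kappa\nu-Ck\kappa^{-6}\Big)\ge\frac{\eta^2\nu^3|G_i|}{4k}.$$

Since $|v_j|\le\Gamma e_0$, (4.6) gives $G\le(\kappa\Gamma)^{56}$. With (4.7), this bounds $p_{i,j}$ on the grid. Markov's inequality [19], applied in each variable, extends the bound to the rectangle with the loss of a factor $4$. ∎

For an interval $I=\{i,\dots,j-1\}$ with $j\le k_1$, write $T_I=\sum_{l\in I}t_l$ and $p_I(\zeta)=p_{i,j}(1/\kappa,\zeta)$.

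**Lemma 4.3** *For every such interval,*

$$\rho T_I\log2\le\Lambda+2|I|\sqrt\rho,\tag{4.8}$$

$$\log|p_I(-\zeta_0)|\le\Lambda+6\sqrt{\zeta_0}\,|I|\,\big(d^{1/3}+\sqrt\rho\big)\qquad(0<\zeta_0<1/2).\tag{4.9}$$

*Proof* The polynomial $p_{i,j}(\lambda,0)=\prod_{l\in I}(1-t_l\lambda)$ is bounded by $e^\Lambda$ on $[1/\kappa,1]$, and by $1$ on $[0,1/\kappa]$. By the extremal property of Chebyshev polynomials [19], its value at $-\alpha<0$ is at most $e^\Lambda\mathcal T_{|I|}(1+2\alpha)$. Therefore

$$\sum_{l\in I}\log(1+t_l\alpha)\le\Lambda+2|I|\sqrt\alpha.\tag{4.10}$$

Taking $\alpha=\rho$ and using $t_l\rho\le1$ proves (4.8).

Now let $\lambda=1/\kappa$ and let $\zeta$ be complex with $|\zeta|\le1/2$. The quantity $\max\{|v_l|,d^{-2/3}|\beta_l|\}$ equals $1$ at $l=i$. One unforced step of (4.5) multiplies it by at most

$$(1+d^{1/3})\big(1+t_l(\rho+d^{2/3})\big).$$

By (4.10),

$$\log|p_I(\zeta)|\le\Lambda+3|I|\big(d^{1/3}+\sqrt\rho\big).$$

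On the radius $[0,1/2]$, Lemma 4.2 gives the better bound $\log|p_I|\le\Lambda$. Apply the two-constants theorem [17] in the disc slit along this radius. The map $\zeta\mapsto\sqrt{2\zeta}$ onto a half disc shows that the harmonic measure of the circle at $-\zeta_0$ is $\frac4\pi\arctan\sqrt{2\zeta_0}\le2\sqrt{\zeta_0}$. This proves (4.9). ∎

### 4.4 Proof of Theorem 4.1

We first select an interval on which the steps are large on average and not too concentrated. Let $n_*=\lceil1/d\rceil\le2/d$. By (4.2), the indices below $k_1$ can be divided into at most $3kd$ intervals of length at most $n_*$. One of them has step sum at least $\kappa n_*/(24k)$.

Among all nonempty intervals of indices below $k_1$ with length at most $n_*$, let $I$ maximize $T_I/|I|^{1/4}$. Then $T_I\ge\kappa n_*^{3/4}|I|^{1/4}/(24k)$. Using (4.2) and $k\le\kappa^{3/4}$, we get

$$t:=\frac{T_I}{|I|}\ge\frac\kappa{24k},\qquad dT_I\ge\frac{\kappa d^{1/4}}{24k}\gtrsim\kappa^{1/16}.\tag{4.11}$$

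Put

$$m=\lceil2\Lambda\rceil,\qquad\zeta_0=\frac{4(4m)^5}{d\,|I|\,T_I}.$$

Since $\Lambda\lesssim\kappa^{1/100}$, (4.11) gives $\zeta_0<1/2$ and $dT_I\ge4m$ for large $\kappa$. By (4.2), each step is then at most $T_I/(4m)$. So $I$ contains $2m$ consecutive subintervals, each with step sum at least $T_I/(4m)$. By the choice of $I$, each has length at least $|I|/(4m)^4$.

We next bound $p_I(-\zeta_0)$ from below. At $\lambda=1/\kappa$ and $\zeta=-\zeta_0$, the unforced recursion (4.5) for $(v,-\beta)$ has nonnegative coefficients, and $1-h\ge1/2$. Compare it with

$$v'_{l+1}=v'_l+\tfrac12t_l\beta'_l,\qquad\beta'_{l+1}=\beta'_l+d\zeta_0v'_{l+1},$$

started from $(1,0)$. By induction, $(v,-\beta)$ at the end of $I$ dominates $(v',\beta')$ multiplied by

$$(1-d)^{|I|}\prod_{l\in I}(1-t_l/\kappa)\ge\frac1{32}.$$

Both $v'$ and $\beta'$ are nondecreasing. Across two consecutive subintervals $I_1,I_2$ from our list, $v'$ grows by a factor of at least

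$$1+\tfrac12d\zeta_0|I_1|T_{I_2}\ge3.$$

Hence $p_I(-\zeta_0)\ge3^m/32\ge e^{2\Lambda}$. Inserting this in (4.9) and squaring gives

$$dt\lesssim\Lambda^3\big(d^{2/3}+\rho\big).$$

Since $\rho T_I\ge dT_I\ge8\Lambda$, (4.8) gives $\rho\lesssim t^{-2}$. Thus either $t\lesssim\Lambda^3d^{-1/3}$ or $t^3d\lesssim\Lambda^3$. In both cases, (4.2) and (4.11) yield

$$\frac\kappa{24k}\le t\lesssim\Lambda^3d^{-1/3}\lesssim\Lambda^3k^{1/3}.$$

Therefore $k\gtrsim\kappa^{3/4}\Lambda^{-9/4}$. ∎

## 5 Conclusion

On the class (1.3)–(1.4) with fixed $\chi$, the optimal exponent for the scheme (1.2) is $3/4$ among all stepsize rules whose error stays within a factor polynomial in $\kappa$ of its initial value. Algorithm 1 is such a rule and comes arbitrarily close to this exponent. Variable steps therefore reduce the cost of ill-conditioning, as the experiments in [9] suggest, even for nonsmooth regularizers. No such rule reaches the square-root dependence of the Chebyshev method for linear systems. That requires a change in the iteration, such as the addition of momentum [15, 16].

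The results have several limits.

- The upper bound uses a damped multiplier update. Whether $\gamma=1$ attains the same exponent remains open.
- Without (1.4), which isotropic total variation need not satisfy, we prove only convergence of $u^k$.
- The lower bound counts the error in the multiplier and uses a matrix $B$ with more rows than columns. It does not settle the subclass $B=I$, or methods that vary $\rho$ or $\gamma$.
- The constants in Theorem 3.1 grow very quickly as $\varepsilon$ decreases. The theorem identifies an exponent and makes no claim about practical speed.
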